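\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\W}{\bm{W}}
\newcommand{\oW}{\overline{\bm{W}}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Convergence Proof for Training Binary Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary neural network is trained by accumulating gradients in auxiliary real-valued parameters, whose signs are the weights. For a smooth and strongly convex loss, Yang, Zhang and Yang stated that the weights reach a neighborhood of the best binary vector at a geometric rate. In this paper, we derive this from one elementary inequality for the $\ell_1$ distance between the auxiliary parameters and the optimum. The printed theorem needs two corrections, and we show by counterexamples that neither can be avoided. It says that the weights stay in the neighborhood forever, although its proof concerns only the first entrance, and it identifies the number of wrong weights with its square root. We prove the entrance bound for each of the two distances under the original assumption on the loss, and we show that the error bound persists on average over every long time window. The same inequality gives a smaller neighborhood, whose size is sharp, and it extends to federated learning with unbiased aggregation.
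\end{abstract}

\section{Introduction}
In federated learning (FL), many clients train one model by repeatedly sending their parameters to a server, and this traffic is often the main cost of training. Binary neural networks (BNNs) \cite{BC,BNN} are attractive here because each weight takes one bit. Their training is awkward to analyze, however. The gradient is computed at the binary weights, but it is applied to auxiliary real-valued parameters that may be far from those weights.

Yang, Zhang and Yang \cite{YZY} proposed an FL framework for BNNs and supported it with a convergence theorem \cite[Theorem 1]{YZY}: gradient descent brings the weights geometrically fast within a distance $K_0$ of the best binary vector. Their proof follows the squared Euclidean distance of the auxiliary parameters to the optimum. It bounds three angles, caused by the conditioning of the loss, by binarization, and by the gradient at the optimum. It then combines them with two-sided estimates of the gradient norm to control the expanded square. We know of no other proof of this theorem.

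Other works have studied the same iteration with different aims. H.~Li et al.\ \cite{Li} bounded the loss at the averaged auxiliary parameters. Y.~Bai et al.\ \cite{Bai} characterized the fixed points, T.~Dockhorn et al.\ \cite{Dock} developed the connection with dual averaging, and A.~Eamaz \cite{Eamaz} bounded the average loss of the quantized weights. Closest to our argument are two analyses of two-layer networks with Gaussian inputs. Z.~Long et al.\ \cite{Long} proved that the optimum is visited infinitely often if it is close to the teacher weights in the $\ell_1$ norm. H.~Jeong et al.\ \cite{Jeong} wrote the surrogate gradient as a linear drift towards the optimum plus a perturbation that is small in every coordinate, and then counted occupation times coordinate by coordinate.

We use the same splitting into drift and perturbation. In our setting the perturbation may defeat the drift in some coordinates, so we add up the progress of all coordinates, that is, we follow the $\ell_1$ distance. On the cube, this distance is an affine function of the inner product with the optimum, the measure of progress in the classical perceptron proof \cite{Nov}. Every wrong weight then earns a fixed gain, and the perturbation costs at most its $\ell_1$ norm. Our contributions are the following.

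\begin{itemize}
\item We obtain geometric convergence from this one inequality (Lemma~\ref{lem:step} and Theorem~\ref{thm:main}). No angle between vectors is estimated and no square is expanded. A scalar comparison then recovers the theorem of \cite{YZY} with its own threshold and range of learning rates (Theorem~\ref{thm:yzy}).
\item We determine in which sense that theorem holds. Its literal assertion about all late iterations is false, so we do not prove it. We prove the bound on the first entrance time, which is what the proof in \cite{YZY} addresses, together with a bound on every long time average.
\item We show that our threshold is sharp, and we carry the result over to FL without any assumption on the variance of the aggregation.
\end{itemize}

Section~\ref{sec:pre} fixes the setting and recalls the statement of \cite{YZY}. Section~\ref{sec:the} states our results, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

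\section{Preliminary}\label{sec:pre}
This section describes the training algorithm, its federated version, and the theorem under study.

\subsection{Binary Neural Networks}
Let $F$ be a differentiable loss on the cube $Q=[-1,1]^N$ and let $\eta>0$ be the learning rate. From any $\oW_0\in Q$, training produces the binary weights $\W^b_t$ and the auxiliary parameters $\oW_t$ by
\begin{equation}\label{eq:gd}
\begin{aligned}
\W^b_t&=\Sign(\oW_t),\\
\oW_{t+1}&=\clip\big(\oW_t-\eta\nabla F(\W^b_t)\big).
\end{aligned}
\end{equation}
Here $\Sign$ sends positive entries to $1$ and all others to $-1$, and $\clip$ sends each entry to the nearest point of $[-1,1]$.

We write $\|\cdot\|$ for the Euclidean norm. Let $\W^*$ minimize $F$ over $\{-1,1\}^N$ and put $\epsilon=\|\nabla F(\W^*)\|$. A coordinate is \emph{wrong} at time $t$ if $\W^b_t$ and $\W^*$ differ in it. Let $K_t$ be the number of wrong coordinates, and let
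\[
D_t=\|\oW_t-\W^*\|_1 .
\]
A wrong coordinate contributes at least $1$ to $D_t$. Hence
\begin{equation}\label{eq:KD}
\|\W^b_t-\W^*\|=2\sqrt{K_t},\qquad K_t\le D_t\le 2N.
\end{equation}

\subsection{Federated Learning}
There are $M$ clients, and $F=\sum_m p_mF_m$, where $F_m$ is the loss of client $m$ and $p_m$ is its share of the data. In round $t$, client $m$ applies \eqref{eq:gd} with the loss $F_m$ to its parameters $\oW_{m,t}$ and obtains $\V_{m,t}$. After communicating with the server, it adopts a possibly random estimate $\oW_{m,t+1}\in Q$ of the weighted average of these vectors. The update is \emph{unbiased} if
\begin{equation}\label{eq:unb}
\mathbb{E}\,\oW_{m,t+1}=\mathbb{E}\sum_{j=1}^M p_j\V_{j,t}\quad\text{for all } m,t.
\end{equation}
As in \cite[Theorem 2]{YZY}, we take unbiasedness as a hypothesis on the estimator.

\subsection{The Theorem of Yang, Zhang and Yang}\label{sec:stmt}
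For $\lambda>0$ and $0<K\le N$, define $A,B,C\in[0,\pi/2)$ by
\[
\cos A=\sqrt{\xi/\beta},\quad \cos B=\sqrt{K/N},\quad \tan C=1/\lambda,
\]
where $\xi$ and $\beta$ are the constants of Assumption~\ref{as} below. Put
\begin{equation}\label{eq:phi}
\phi(\lambda,K)=\frac{\lambda-1}{\beta\lambda}\cos(A+B+C).
\end{equation}
Expanding the cosine gives the function defined in \cite[Lemma 3]{YZY}. (The restatement after that lemma omits the factor $1/\beta$.) We call a pair $(\lambda_0,K_0)$ with $K_0>0$ \emph{admissible} if
\[
\phi(\lambda,K)>\eta\quad\text{whenever }\lambda>\lambda_0\text{ and }K_0<K\le N.
\]

Theorem 1 of \cite{YZY} takes an admissible pair with $\lambda_0=\xi K_0/\epsilon-1$. It asserts, for every $\kappa>0$, that
\[
\text{``}K_t=\|\W^b_t-\W^*\|/2<K_0+\kappa\text{''}
\]
for all $t\ge T_0$, where $T_0=\mathcal{O}(\log\frac1{K_0+\kappa})$ and the notation suppresses the initial distance. Two points need correction.

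First, $\|\W^b_t-\W^*\|/2$ equals $\sqrt{K_t}$ rather than $K_t$. We therefore treat both choices of the error $E_t$:
\begin{align*}
\text{(a)}\quad E_t&=\|\W^b_t-\W^*\|/2, & \lambda_0&=\xi K_0/\epsilon-1;\\
\text{(b)}\quad E_t&=K_t, & \lambda_0&=2\xi\sqrt{K_0}/\epsilon-1.
\end{align*}
Case (a) keeps the printed norm and the printed $\lambda_0$. Case (b) counts wrong weights, and it uses in $\lambda_0$ the distance $2\sqrt{K_0}$ that corresponds to $K_0$ wrong weights. With $E_t=K_t$ and the printed $\lambda_0$, the inequality may fail at every iteration (Section~\ref{ex:root}).

Second, the proof in \cite{YZY} ends when the inequality first holds. In both cases the inequality may afterwards fail infinitely often (Section~\ref{ex:leave}), so $T_0$ must be read as the first entrance time.

\section{Theoretical analysis}\label{sec:the}
We first treat centralized training and then pass to FL.

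\subsection{The Convergence of Binary Models}
We use the assumption of \cite{YZY}, except that the Lipschitz constant of $F$ itself is not needed.

\begin{assumption}\label{as}
On $Q$, the loss $F$ is $\xi$-strongly convex and $\nabla F$ is $\beta$-Lipschitz, where $0<\xi\le\beta$.
\end{assumption}

For real $K\ge0$, define
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta(K)={}&\min\{1,\eta(\beta+\xi)\}\,K\\
&-\eta\sqrt N\big((\beta-\xi)\sqrt K+\epsilon\big).
\end{aligned}
\end{equation}
The first term is the gain of $K$ wrong weights, and the second is the cost of the perturbation.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as}, every iteration satisfies
\[
D_{t+1}\le D_t-\Delta(K_t).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:step}.
\end{proof}

Convergence follows directly, for any learning rate and any level $k$ at which the gain exceeds the cost.

\begin{theorem}\label{thm:main}
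Let Assumption~\ref{as} hold, let $0<k\le N$ satisfy $\Delta(k)>0$, and put $c=2N/\Delta(k)$. Let $T_0$ be the first time with $K_t<k$. Then, for every $\oW_0\in Q$:
\begin{enumerate}
\item $D_t\le e^{-t/c}D_0$ for $t\le T_0$, and $T_0\le 1+c\ln(2N/k)$;
\item the average of $K_t$ over any $T>c$ consecutive iterations is less than $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The function $\phi$ has played no role so far. To recover the theorem of \cite{YZY}, we only have to check that its hypothesis implies ours.

\begin{lemma}\label{lem:cmp}
Let $\epsilon>0$, $0<k\le N$ and $\lambda=2\xi\sqrt k/\epsilon-1$. If $\lambda\ge1$ and $\phi(\lambda,k)\ge\eta$, then $\Delta(k)>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:cmp}.
\end{proof}

\begin{theorem}[Theorem 1 of \cite{YZY}, corrected]\label{thm:yzy}
Let Assumption~\ref{as} hold, let $\epsilon>0$, and let $(\lambda_0,K_0)$ be admissible, with $E_t$ and $\lambda_0$ as in (a) or as in (b). There is a constant $c>0$ such that the following holds for every $\kappa>0$ and every $\oW_0\in Q$.
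\begin{enumerate}
\item The first time $T_0$ with $E_t<K_0+\kappa$ satisfies
\[
T_0\le 1+c\max\Big\{0,\ \ln\frac{2N}{K_0+\kappa}\Big\},
\]
and $D_t\le e^{-t/c}D_0$ for $t\le T_0$.
\item The average of $E_t$ over any $T>c$ consecutive iterations is less than $K_0+\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:yzy}.
\end{proof}

The condition $\epsilon>0$ is needed only to define $\lambda_0$, and Theorem~\ref{thm:main} covers $\epsilon=0$. Unlike the contraction factor in \cite{YZY}, the constant $c$ does not depend on $\kappa$.

Theorem~\ref{thm:main} also gives a smaller neighborhood. Admissibility forces $K_0\ge(1-\xi/\beta)N$. In contrast, for $\eta\le1/(\beta+\xi)$, the inequality of arithmetic and geometric means gives $\Delta(k)>0$ as soon as
\[
k>\Big(\frac{\beta-\xi}{\beta+\xi}\Big)^2N+\frac{2\epsilon\sqrt N}{\beta+\xi}.
\]
For $\beta=2\xi$ and $\epsilon\to0$, the bound on the number of wrong weights drops from $N/2$ to $N/9$.

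\subsection{The Convergence of Binary Models in FL}
Since the $\ell_1$ distance to $\W^*$ is affine on $Q$, unbiased noise does not change its expectation. The federated case therefore needs no new estimate. Let $K_{m,t}$, $D_{m,t}$ and $E_{m,t}$ be the quantities above for client $m$, all measured from the global optimum $\W^*$.

\begin{theorem}\label{thm:fl}
Suppose that every $F_m$ satisfies Assumption~\ref{as} and that \eqref{eq:unb} holds. Then Theorems~\ref{thm:main} and~\ref{thm:yzy} hold with
\[
\epsilon=\sum_m p_m\|\nabla F_m(\W^*)\|,\qquad K_t=\sum_m p_m\mathbb{E}K_{m,t},
\]
and with $D_t$ and $E_t$ averaged in the same way as $K_t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:fl}.
\end{proof}

This is a variant of \cite[Theorem 2]{YZY}. It places the assumption on the local losses and bounds a mean over the clients. It also lacks the factor $1/M$ claimed there for $T_0$, which is unattainable (Section~\ref{ex:M}).

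\section{Examples}\label{sec:ex}
The examples below show the limits of the theorems and are not used in their proofs. We write $\one$ for the all-ones vector. To check admissibility, it suffices to verify $\lambda_0>1$ and $\phi(\lambda_0,K_0)>\eta$, because \eqref{eq:phi} increases in both arguments from such a point on.

\subsection{The Weights Can Leave the Neighborhood}\label{ex:leave}
We use the well-known oscillation of quantized training \cite{Bai,Long,Nagel}. Let $F(\W)=\frac12\|\W-(1-\delta)\one\|^2$ with $0<\delta<1$. Then $\xi=\beta=1$, $\W^*=\one$ and $\epsilon=\delta\sqrt N$. Take $K_0=\kappa=1/2$ and $\eta<\sqrt{K_0/N}$. As $\delta\to0$, we have $\lambda_0\to\infty$ in both (a) and (b), and $\phi(\lambda_0,K_0)\to\sqrt{K_0/N}$. So the pair is admissible for small $\delta$.

Start with all auxiliary parameters equal. They remain equal, and they fall by $\eta\delta$ in every step in which they are positive. Hence $K_t=N$ infinitely often, and at those times $E_t\ge1=K_0+\kappa$.

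\subsection{The Threshold Is Sharp}\label{ex:sharp}
Let $0<\xi\le\beta$, $0\le\epsilon<\xi\sqrt N$ and $\eta\le1/(\beta+\xi)$. Suppose that $\Delta(K)=0$ for an integer $1\le K<N$, so that Theorem~\ref{thm:main} applies to every $k\in(K,N]$. We construct a run with $K_t=K$ for all $t$, which shows that its conclusion fails for $k=K$.

Let $\cos B=\sqrt{K/N}$, let $\mathcal C$ be the closed convex cone of vectors within angle $B/2$ of $\one$, and let $P$ be the projection onto $\mathcal C$. With $\U=\one-\W$, put
\[
F(\W)=\frac\xi2\|\U\|^2+\frac{\beta-\xi}2\dist(\U,\mathcal C)^2-\frac{\epsilon}{\sqrt N}\one^T\U .
\]
The function $\frac12\dist(\U,\mathcal C)^2$ is convex and has the $1$-Lipschitz gradient $\U-P\U$. Thus Assumption~\ref{as} holds, and
\[
\nabla F(\W)=-\frac{\beta+\xi}2\U+\frac{\beta-\xi}2(2P\U-\U)+\frac{\epsilon}{\sqrt N}\one .
\]
A binary vector with $j\ge1$ negative entries has loss at least $2j(\xi-\epsilon/\sqrt N)>0=F(\one)$. So $\W^*=\one$, and $\|\nabla F(\W^*)\|=\epsilon$.

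If $\W$ is binary with $K$ negative entries, then $\U$ makes the angle $B$ with $\one$, and $P\U$ is its projection onto the bisecting ray. The reflection $2P\U-\U$ is therefore $2\sqrt{K/N}\,\one$. Using $\Delta(K)=0$, we get
\[
\nabla F(\W)=(\beta+\xi)\Big(\frac KN\one-\frac12\U\Big).
\]
We now stagger the initial values, as in \cite[Example 1]{Long}. Put $h=\eta(\beta+\xi)/N$ and start coordinate $j$ at $h(j-K-\frac12)\in[-1,1]$, for $j=1,\dots,N$. One step adds $h(N-K)$ to the $K$ negative values and subtracts $hK$ from the others. This permutes the $N$ values, so $K_t=K$ forever.

\subsection{The Square Root Is Needed}\label{ex:root}
In Section~\ref{ex:sharp}, take $\xi=\beta=1$, $N=400$, $\epsilon=10$, $\eta=1/4$ and $K=100$. For $K_0=80$, the printed formula gives $\lambda_0=7$. This pair is admissible, because $\phi(7,80)=6/(7\sqrt{10})>1/4$. Yet $K_t=100$ for all $t$, so $K_t<K_0+\kappa$ never holds when $\kappa\le20$.

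\subsection{Effect of the Number of Clients}\label{ex:M}
Give every client the loss and the constants of Section~\ref{ex:leave}, start all clients at $-\one$, and let each estimate equal the exact average. This update is unbiased, and every client reproduces the centralized run. A coordinate moves by less than $2\eta$ per step, so all weights are wrong for $t\le1/(2\eta)$. Hence $T_0>1/(2\eta)$ for every $M$.

\section{Conclusions and future directions}\label{sec:con}
Measured in the $\ell_1$ norm, one step of binary training is a fixed gain for each wrong weight minus a bounded cost. This gives the geometric entrance bound of \cite{YZY}, a bound on all long time averages, a sharp threshold, and the extension to unbiased aggregation. It remains to treat biased estimators, such as the maximum likelihood update of \cite{YZY} with a fixed scaling factor.

\appendix
\subsection{Proof of Lemma \ref{lem:step}}\label{pf:step}
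We need the standard fact that, for $\U,\V\in Q$,
\begin{equation}\label{eq:std}
\begin{aligned}
\Big\|\nabla F(\U)-\nabla F(\V)-\frac{\beta+\xi}2(\U-\V)\Big\|&\\
\le\frac{\beta-\xi}2\|\U-\V\|&.
\end{aligned}
\end{equation}
It is a rearrangement of \cite[Theorem 2.1.12]{Nes}, and we recall the reason. If $F$ is $C^2$, the eigenvalues of its Hessian lie in $[\xi,\beta]$. Then $\nabla^2F-\frac{\beta+\xi}2I$ has norm at most $\frac{\beta-\xi}2$, and we integrate along the segment from $\V$ to $\U$. A general $F$ is first mollified, which preserves Assumption~\ref{as} on a slightly smaller cube, and \eqref{eq:std} follows in the limit by the continuity of $\nabla F$.

By \eqref{eq:std} and \eqref{eq:KD}, we can write
\[
\nabla F(\W^b_t)=\frac{\beta+\xi}2(\W^b_t-\W^*)+\bm R
\]
with $\|\bm R\|\le(\beta-\xi)\sqrt{K_t}+\epsilon$.

Perform the step \eqref{eq:gd} first without $\bm R$. The correct coordinates do not move. Each wrong coordinate moves towards its target $\pm1$ by $\eta(\beta+\xi)$, unless clipping stops it at the target. It started at distance at least $1$ from the target, so the $\ell_1$ distance falls by at least $\min\{1,\eta(\beta+\xi)\}K_t$.

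Since $\clip$ is $1$-Lipschitz in each coordinate, restoring $\bm R$ changes this distance by at most $\eta\|\bm R\|_1\le\eta\sqrt N\|\bm R\|$. These two estimates are the two terms of $\Delta(K_t)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
By \eqref{eq:Delta}, the ratio $\Delta(K)/K$ is nondecreasing. Since $\Delta(k)>0$,
\begin{equation}\label{eq:mono}
\Delta(K)\ge\Delta(k)\quad\text{for all }K\ge k.
\end{equation}
For $t<T_0$, Lemma~\ref{lem:step} and $D_t\le2N$ now give
\[
D_{t+1}\le D_t-\Delta(k)\le(1-1/c)D_t\le e^{-1/c}D_t.
\]
Hence every $t<T_0$ satisfies $k\le K_t\le D_t\le2Ne^{-t/c}$, which proves 1).

For 2), let $\bar K$ be the average of $K_t$ over the window. The function $\Delta$ is convex, so summing Lemma~\ref{lem:step} over the window gives $\Delta(\bar K)\le2N/T<\Delta(k)$. By \eqref{eq:mono}, $\bar K<k$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:cmp}}\label{pf:cmp}
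Take $A,B,C$ as in \eqref{eq:phi} with $K=k$. After division by $\eta\sqrt{Nk}$, the claim $\Delta(k)>0$ reads
\[
\min\{1/\eta,\ \beta+\xi\}\cos B>r,\qquad r=\beta-\xi+\frac{2\xi}{\lambda+1}.
\]
Since $\phi(\lambda,k)>0$, $\lambda\ge1$ and $A+B+C<3\pi/2$, we have $A+B+C<\pi/2$. Then \eqref{eq:phi} gives $\eta<(\cos B)/\beta$, so $(\cos B)/\eta>\beta\ge r$.

For the other term, $\cos C\ge\sin A$ and $\sin C\ge1/(\lambda+1)$ give
\[
\cos B>\sin(A+C)\ge\sin^2A+\frac{\cos A}{\lambda+1}.
\]
Multiply by $\beta+\xi$. Because $(\beta+\xi)\sin^2A\ge\beta-\xi$ and $(\beta+\xi)\cos A\ge2\sqrt{\beta\xi}\cos A=2\xi$, we obtain $(\beta+\xi)\cos B>r$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:yzy}}\label{pf:yzy}
Let $g(x)=\max\{x,x^2\}$ in case (a) and $g(x)=x$ in case (b). Put $k_0=g(K_0)$ and $k=g(K_0+\kappa)>k_0$. If an average $\bar K$ of one or more values $K_t$ is less than $k$, then the same average of $E_t$ is less than $K_0+\kappa$. This is trivial in case (b). In case (a), the average of $\sqrt{K_t}$ is at most $\bar K$ by integrality, and at most $\sqrt{\bar K}$ by concavity. In particular, there is nothing to prove if $k>N$.

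Let $k\le N$. Admissibility and $\phi(1,N)=0$ force $\lambda_0\ge1$. In both cases $K_0\le k_0<N$ and $\lambda:=2\xi\sqrt{k_0}/\epsilon-1\ge\lambda_0$, so $\phi(\lambda,k_0)\ge\eta$ by continuity. Lemma~\ref{lem:cmp} and \eqref{eq:mono}, applied at $k_0$, give $\Delta(k)\ge\Delta(k_0)>0$. Since $k\ge K_0+\kappa$, Theorem~\ref{thm:main} yields both claims with $c=2N/\Delta(k_0)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fl}}\label{pf:fl}
For $\W\in Q$ we have $\|\W-\W^*\|_1=N-\W^T\W^*$. Hence \eqref{eq:unb} gives
\[
D_{t+1}=\sum_mp_m\mathbb{E}\|\V_{m,t}-\W^*\|_1 .
\]
The proof of Lemma~\ref{lem:step} does not use the optimality of $\W^*$, so it applies to client $m$ with $\|\nabla F_m(\W^*)\|$ in place of $\epsilon$. The expression \eqref{eq:Delta} is jointly convex in $(K,\epsilon)$, so averaging gives $D_{t+1}\le D_t-\Delta(K_t)$. The bounds $K_t\le D_t\le2N$ also survive averaging, and Appendix~\ref{pf:main} uses nothing else about the iterates. Appendix~\ref{pf:yzy} then applies with its averages taken over the clients and the randomness as well. \hfill$\square$

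\end{document}
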